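\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{pr}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{de}[lem]{Definition}
\newtheorem{ex}[lem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wk}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\cco}{\overline{\operatorname{conv}}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Algorithms for Bregman inverse strongly monotone inclusions]
{When a convergent algorithm exists for Bregman inverse strongly
monotone inclusions in a Banach space}
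\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Bregman distances $D_f$ for which one can approximate a
zero of $B+G$, where $B$ is Bregman inverse strongly monotone and $G$ is
maximal monotone in a reflexive Banach space of dimension at least two.
An algorithm converging to a nearest zero exists if and only if $f$ is
quadratic. An algorithm converging to a zero that is nearest up to a
prescribed tolerance exists if and only if $\nabla f$ is weakly
sequentially continuous. In that case a shrinking projection method with
curved cuts and backtracking converges strongly, also in the presence of
equilibrium problems and infinitely many Bregman weak relatively
nonexpansive mappings. In $L^p[0,1]$, $p\ne2$, with $f$ a power of the
norm, no algorithm converges even weakly for all problems with a unique
zero.
\end{abstract}
\maketitle

\section{\textbf{Introduction}}

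In what follows $E$ is a real reflexive Banach space with dual $E^*$,
$\N=\{1,2,\dots\}$, and $\to$ and $\wk$ stand for norm and weak
convergence. The fixed point set of a mapping $T$ is $F(T)$. For a mapping
$B$ into $E^*$ and an operator $G:E\to2^{E^*}$ we put
\[
Z(B,G)=(B+G)^{-1}0=\{x:-Bx\in Gx\}.
\]

In a Hilbert space, if $B$ is firmly nonexpansive and $G$ is maximal
monotone, then $Z(B,G)$ is the fixed point set of the nonexpansive mapping
$(I+G)^{-1}(I-B)$. The zero nearest to a given point can therefore be
found by the shrinking projection method of Takahashi, Takeuchi and Kubota.

\begin{thm}[\cite{TTK}]\label{ttk}
Let $T$ be a nonexpansive self-mapping of a Hilbert space $C_1$ with
$F(T)\neq\emptyset$, let $x_1=x_0\in C_1$, and put
\[
C_{n+1}=\{z\in C_n:\|Tx_n-z\|\le\|x_n-z\|\},\qquad
x_{n+1}=P_{C_{n+1}}x_0 .
\]
Then $x_n\to P_{F(T)}x_0$.
\end{thm}

In a Banach space one replaces the squared norm by the Bregman distance
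$D_f$ of a convex function $f$. The condition on $B$ becomes Bregman
inverse strong monotonicity (BISM, see Section 2), which goes back to
Butnariu and Kassay \cite{BK}. Reich and Sabach \cite{RS} and Kassay, Reich
and Sabach \cite{KRS} solved variational inequalities for such mappings
under the assumption that $B$ itself has a zero in the feasible set.

Ogbuisi and Izuchukwu \cite{OI} considered $B+G$ without an assumption of
this kind. They asserted that the Bregman forward--backward mapping is
Bregman strongly nonexpansive, which would make $Z(B,G)$ convex; see
\cite{AIM,OSOA1,TPCS} for later work on this problem. Using that
assertion \cite[Lemma 2.19]{OSOA}, Orouji, Soori, O'Regan and Agarwal
\cite[Theorem 3.1]{OSOA} stated that a hybrid scheme converges strongly to
the Bregman projection of its starting point onto
\begin{equation}\label{omega}
\Omega=\bigcap_{j=1}^M EP(h_j)\cap F(S)\cap\bigcap_{r=1}^\infty F(T_r)
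\cap\bigcap_{i=1}^2Z(B_i,G).
\end{equation}
Here the $h_j$ are pseudomonotone bifunctions, $S$ is demiclosed and
Bregman quasi-nonexpansive, and the $T_r$ are Bregman weak relatively
nonexpansive.

In this paper we ask for which $f$ this goal can be reached by \emph{any}
deterministic algorithm that learns about $B$ by evaluating it. For
$\dim E\ge2$, and for every $f$ satisfying the usual assumptions, the
answer is as follows.
\begin{itemize}
\item[(1)] Convergence to a nearest zero is possible if and only if $f$ is
quadratic, in which case $E$ is a Hilbert space in an equivalent norm. The
same condition characterizes the convexity of all sets $Z(B,G)$
(Theorem \ref{quad}). Thus the two statements quoted from \cite{OSOA} fail
for every other $f$, and the second cannot be repaired by changing the
scheme.
\item[(2)] Convergence to a zero that is nearest up to a prescribed
tolerance is possible if and only if $\nabla f$ is weakly sequentially
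continuous (Theorem \ref{weak}). In that case we construct a strongly
convergent algorithm for the whole problem \eqref{omega} (Theorems
\ref{alg} and \ref{full}). This covers all finite-dimensional spaces, and
$\ell^p$ with $f=\frac1p\|\cdot\|^p$.
\item[(3)] For $f=\frac1q\|\cdot\|^q$ on $L^p(\mu)$, weak sequential
continuity of $\nabla f$ is necessary even for weak convergence to a zero
that is known to be unique (Theorem \ref{Lp}).
\end{itemize}
Our algorithm has nonconvex subproblems. Proposition \ref{cost} shows that
the problem itself needs exponentially many evaluations in finite
dimensions.

The cuts we use are the separators of projective splitting, due to Eckstein
and Svaiter \cite{ES} and used in Banach spaces by Combettes and Nguyen
\cite{CN}, written in different variables. The backtracking rule imitates
the leftmost-branch proof of K\"onig's lemma. The impossibility proofs use
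resisting oracles in the sense of Nemirovski and Yudin \cite{NY}. Weakly
continuous duality mappings have been used in fixed point theory since
Browder \cite{Br}. Our results do not conflict with the splitting theorems
of B\`ui and Combettes \cite{BC} or with \cite{CN}. Those concern monotone
operators, and a BISM mapping need not be monotone.

\section{\textbf{Preliminaries}}

Throughout, $f:E\to\R$ is convex, strongly coercive (that is,
$f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$), and bounded, uniformly convex
and uniformly Fr\'echet differentiable on bounded sets. This includes the
functions of \cite{OSOA}, and $\frac1q\|\cdot\|^q$ on $L^p(\mu)$ for
$1<p,q<\infty$. Put
\begin{align*}
D_f(x,y)&=f(x)-f(y)-\la x-y,\nabla f(y)\ra,\\
\sigma(x,y)&=D_f(x,y)+D_f(y,x)=\la x-y,\nabla f(x)-\nabla f(y)\ra .
\end{align*}
We use the following standard facts; see \cite[Section 3.6]{Za},
\cite{BI} and \cite{BBC}.
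\begin{itemize}
\item[(F1)] The conjugate $f^*$ is finite and strongly coercive. The
mapping $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$. Both
gradients are bounded and uniformly continuous on bounded sets.
\item[(F2)] If $D_f(x_n,y_n)\to0$ and one of the two sequences is bounded,
then $x_n-y_n\to0$. In particular, $x_n\wk x$ and $f(x_n)\to f(x)$ imply
$x_n\to x$.
\item[(F3)] If $G$ is maximal monotone, then
$\Res^f_G=(\nabla f+G)^{-1}\circ\nabla f$ is single-valued and defined on
all of $E$.
\end{itemize}
We call $f$ \emph{quadratic} if $\nabla f$ is affine. For a nonempty closed
convex set $C$, $N_C$ is its normal cone operator and
$\Proj^f_Cy=\argmin_CD_f(\cdot,y)$.

A mapping $T:C\to C$ is \emph{Bregman quasi-nonexpansive} if
$F(T)\ne\emptyset$ and $D_f(z,Tx)\le D_f(z,x)$ for $z\in F(T)$ and
$x\in C$. Then $F(T)=\bigcap_{x\in C}\{z\in C:D_f(z,Tx)\le D_f(z,x)\}$ is
convex. Such a mapping is \emph{Bregman weak relatively nonexpansive} if
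$x_n\to x$ and $Tx_n\to x$ imply $Tx=x$.

For $B:C\to E^*$ and $\lambda>0$ put
$B^f_\lambda=\nabla f^*\circ(\nabla f-\lambda B)$ and $B^f=B^f_1$. The
mapping $B$ is \emph{BISM} if
\[
\la B^fx-B^fy,Bx-By\ra\ge0\qquad(x,y\in C).
\]
Unless another domain is named, $B$ is defined on $E$. The letter $G$
always denotes a maximal monotone operator. Directly from the definitions,
$Z(B,G)=F(\Res^f_{\lambda G}\circ B^f_\lambda)$ for every $\lambda>0$.

\begin{lem}\label{cont}
If $B$ is BISM, then $B$, $B^f$ and $\Res^f_G$ are continuous and bounded
on bounded sets.
\end{lem}
\begin{proof}
For $R=B^f$ and for $R=\Res^f_G$ the definitions give
\begin{equation}\label{fne}
\sigma(Rx,Ry)\le\la Rx-Ry,\nabla f(x)-\nabla f(y)\ra .
\end{equation}
Hence $D_f(Rx,Ry)\le\|Rx-Ry\|\,\|\nabla f(x)-\nabla f(y)\|$. Fix $y$.
Strong coercivity gives boundedness, and then (F2) gives continuity.
Finally $B=\nabla f-\nabla f\circ B^f$.
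\end{proof}

The negative results rest on the \emph{dual translations}
\[
\tau_\xi x=\nabla f^*(\nabla f(x)-\xi),\qquad\xi\in E^*.
\]
Each is a homeomorphism of $E$, bounded and uniformly continuous on bounded
sets, with inverse $\tau_{-\xi}$.

\begin{lem}\label{trans}
\begin{itemize}
\item[(i)] If every $\tau_\xi$ is weakly sequentially continuous, then so
is $\nabla f$.
\item[(ii)] If $\dim E\ge2$ and every $\tau_\xi$ maps each segment $[a,b]$
into $[\tau_\xi a,\tau_\xi b]$, then $f$ is quadratic.
\end{itemize}
\end{lem}
\begin{proof}
We first note that
\begin{equation}\label{shift}
\sup_{\xi\in E^*}\big(f^*(\zeta+\xi)-f^*(\eta+\xi)\big)<\infty
\quad\Longrightarrow\quad\zeta=\eta .
\end{equation}
Indeed, if the supremum is $c$, then $f^*(k(\zeta-\eta))\le f^*(0)+kc$ for
all $k\in\N$, and $f^*$ is strongly coercive. We also have
\begin{equation}\label{int}
f^*(\nabla f(x)+\xi)-f^*(\nabla f(x))
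=\int_0^1\la\tau_{-t\xi}x,\xi\ra\,dt .
\end{equation}

(i) Let $x_n\wk x$. Take any subsequence along which
$\nabla f(x_n)\wk\zeta$ and $f^*(\nabla f(x_n))\to L$. By \eqref{int},
dominated convergence and the weak lower semicontinuity of $f^*$,
\[
f^*(\zeta+\xi)\le f^*(\nabla f(x)+\xi)+L-f^*(\nabla f(x))
\qquad(\xi\in E^*).
\]
By \eqref{shift}, $\zeta=\nabla f(x)$. Reflexivity now gives
$\nabla f(x_n)\wk\nabla f(x)$.

(ii) Both $\tau_\xi$ and its inverse preserve collinearity, so $\tau_\xi$
maps lines onto lines. By the fundamental theorem of affine geometry it is
affine. Hence \eqref{int} is an affine function of $x$. For
$x=\frac12(x_1+x_2)$ and $\zeta=\frac12(\nabla f(x_1)+\nabla f(x_2))$ we get
\[
f^*(\zeta+\xi)\le\tfrac12\sum_{i=1}^2f^*(\nabla f(x_i)+\xi)
=f^*(\nabla f(x)+\xi)+c,
\]
with $c$ independent of $\xi$. So $\zeta=\nabla f(x)$. Being continuous and
midpoint affine, $\nabla f$ is affine.
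\end{proof}

Next we define the cuts. Let $B:C\to E^*$ be BISM and $(v,v')\in C\times E$.
Put $y=B^fv$, $z=\Res^f_Gv'$ and $z^*=\nabla f(v')-\nabla f(z)\in Gz$. For
$x,x'\in E$, writing $\xi=\nabla f(x)-\nabla f(x')$, set
\begin{equation}\label{cut}
\varphi_{v,v'}(x,x')=\la y-x',\xi-Bv\ra+\la x-z,\xi+z^*\ra .
\end{equation}

\begin{lem}\label{cuts}
\begin{itemize}
\item[(i)] If $x\in Z(B,G)$, then $\varphi_{v,v'}(x,B^fx)\le0$.
\item[(ii)] If $\varphi_{v,v'}(v,v')\le0$, then $v\in Z(B,G)$.
\item[(iii)] Fix $(v,v')$. If $x$ ranges over a bounded set and
$\varphi_{v,v'}(x,x')\le0$, then $x'$ ranges over a bounded set.
\item[(iv)] If $\nabla f$ is weakly sequentially continuous, then
$\varphi_{v,v'}$ is weakly sequentially lower semicontinuous on
$E\times E$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Here $\xi=Bx$ and $-\xi\in Gx$. The first term of \eqref{cut} is
nonpositive because $B$ is BISM, and the second because $G$ is monotone.

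(ii) Substitution gives $\varphi_{v,v'}(v,v')=\sigma(y,v')+\sigma(z,v)$.
Hence $v'=B^fv$ and $v=\Res^f_Gv'$.

(iii) Expanding \eqref{cut}, we have
\begin{equation}\label{cut2}
\varphi_{v,v'}(x,x')=\sigma(x,x')+\la y-z,\nabla f(x)-\nabla f(x')\ra
+\la x'-y,Bv\ra+\la x-z,z^*\ra .
\end{equation}
With $w=x+y-z$, the first two terms add up to
\[
\la x'-w,\nabla f(x')-\nabla f(x)\ra
\ge f(x')-f(w)-\la x'-w,\nabla f(x)\ra .
\]
So $f(x')\le c(1+\|x'\|)$ for a constant $c$, and strong coercivity applies.

(iv) By \eqref{cut2} it suffices to treat $D_f$. We use a splitting of
Brezis--Lieb type \cite{BL}. Let $a_n\wk a$, $b_n\wk b$ and $h=a-b$. By
dominated convergence,
\begin{align*}
D_f(a_n,b_n)&\ge D_f(a_n,b_n)-D_f(a_n-h,b_n)\\
&=\int_0^1\la h,\nabla f(a_n-th)-\nabla f(b_n)\ra\,dt
\longrightarrow D_f(a,b).\qedhere
\end{align*}
\end{proof}

We now construct BISM mappings with prescribed level sets. Fix
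$\xi\in E^*$ and a continuous affine function $\theta$ on $E$. Let
$\gamma\ge0$ be a Lipschitz convex function whose zero set $D$ is nonempty
and contained in $\{\theta\ge1\}$. Put $g=\gamma^2/\theta$ on
$\{\theta>0\}$ and $g=+\infty$ elsewhere. The function $g$ is proper and
convex. It is lower semicontinuous because $\gamma>0$ on $\{\theta=0\}$.
Define
\[
R_\gamma x=\argmin_{y\in E}\{g(y)+D_f(y,\tau_\xi x)\},\qquad
B_\gamma x=\nabla f(x)-\nabla f(R_\gamma x).
\]

\begin{lem}\label{real}
The mapping $B_\gamma$ is BISM, and
\[
B_\gamma x=\xi\iff\tau_\xi x\in D\iff R_\gamma x\in D .
\]
Suppose also that $\gamma(y+u)\le\gamma(y)$ and $\theta(y+u)>\theta(y)$ for
some $u$ and all $y$. Then $\la u,B_\gamma x-\xi\ra<0$ whenever
$\tau_\xi x\notin D$.
\end{lem}
\begin{proof}
Let $y=R_\gamma x=B_\gamma^fx$. The optimality condition is
$B_\gamma x-\xi\in\partial g(y)$, so $B_\gamma$ is BISM by the monotonicity
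of $\partial g$.

If $\tau_\xi x\in D$, then $y=\tau_\xi x\in D$. If $y\in D$, then
$0\le g(y+h)=O(\|h\|^2)$ as $h\to0$, so $\partial g(y)=\{0\}$ and
$B_\gamma x=\xi$. If $B_\gamma x=\xi$, then $y=\tau_\xi x$ and $y$ minimizes
$g$, so $\tau_\xi x\in D$.

Finally, if $y\notin D$, then
$\la u,B_\gamma x-\xi\ra\le g(y+u)-g(y)<0$.
\end{proof}

In particular, take $\theta\equiv1$, $G\equiv-\xi$ and
$\gamma=d(\cdot,D)$. Then $Z(B_\gamma,G)=\tau_\xi^{-1}(D)$, and $D$ may be
any nonempty closed convex set.

\begin{de}\label{method}
A \emph{method} is a rule which, for each $n\in\N$, chooses a query
$q_n\in E$ and an output $x_n\in E$ as arbitrary functions of
$Bq_1,\dots,Bq_{n-1}$.

Let $G$, $x_0\in E$ and $\eps\ge0$ be given. A point $\omega\in Z(B,G)$ is
an \emph{$\eps$-nearest zero} if
$D_f(\omega,x_0)\le\inf_{Z(B,G)}D_f(\cdot,x_0)+\eps$. A method \emph{solves
$P_\eps(G,x_0)$ strongly} (\emph{weakly}) if its outputs converge strongly
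(weakly) to an $\eps$-nearest zero for every BISM mapping $B:E\to E^*$ with
$Z(B,G)\ne\emptyset$.
\end{de}

A method may depend in any way on $f$, $G$, $x_0$ and $\eps$. It has
unlimited memory and may solve any auxiliary problem exactly. Schemes with
finitely many evaluations of $B$ per iteration are included, by repeating
outputs. This covers the scheme of \cite{OSOA} with $C=E$, $h_j=0$,
$S=T_r=I$ and $B_1=B_2=B$.

\begin{lem}\label{resist}
Fix $\xi$, $\theta$ and a method. Suppose that at step $n$, after seeing
$q_n$ and $x_n$, we choose a nonempty closed convex set $D_n$ with
\[
\tau_\xi q_n\notin D_n,\qquad D_n\subseteq D_{n-1}\subseteq\{\theta\ge1\}.
\]
Then each query can be answered at once, in such a way that the following
holds. If $D=\bigcap_nD_n\ne\emptyset$, the answers are the values
$B_\gamma q_n$ for a function $\gamma=\sup_n\delta_nd(\cdot,D_n)$ with
$0<\delta_n\le1$. The zero set of $\gamma$ is $D$.
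\end{lem}
\begin{proof}
Once $\delta_1,\dots,\delta_n$ are chosen, put
$\gamma_n=\max_{k\le n}\delta_kd(\cdot,D_k)$ and $y_n=R_{\gamma_n}q_n$, and
answer $B_{\gamma_n}q_n$. The zero set of $\gamma_n$ is $D_n$, so
$\gamma_n(y_n)>0$ by Lemma \ref{real}. We can therefore choose each
$\delta_n\in(0,1]$ so that $\delta_nd(y_k,D_n)\le\gamma_k(y_k)$ for all
$k<n$.

The function $\gamma$ is convex, $1$-Lipschitz and zero exactly on $D$.
Moreover $\gamma\ge\gamma_k$ and $\gamma(y_k)=\gamma_k(y_k)$. Hence $y_k$ is
also the minimizer defining $R_\gamma q_k$, and
$B_\gamma q_k=B_{\gamma_k}q_k$.
\end{proof}

\section{\textbf{Main results}}

We begin with the algorithm. Let $C\subseteq E$ be nonempty, closed and
convex. Let $T_r:C\to C$ ($r\in\N$) be Bregman weak relatively nonexpansive.
For $i=1,\dots,N$ let $B_i:C\to E^*$ be BISM and $G_i$ maximal monotone, and
let $\varphi^i$ be the corresponding function \eqref{cut}. Fix $x_0\in E$
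and $\eps>0$.

We work in $X=C\times E^N$, with points $\bx=(x,x^1,\dots,x^N)$ and the
maximum norm. For $\mathbf v\in X$ and $n\in\N$, let $H_n(\mathbf v)$ be the
set of $\bx\in X$ such that
\[
\varphi^i_{v,v^i}(x,x^i)\le0\quad(i\le N),\qquad
D_f(x,T_rv)\le D_f(x,v)\quad(r\le n).
\]
Put $\Psi(\bx)=D_f(x,x_0)+\sum_iD_f(x^i,x_0)$.

The algorithm keeps a finite list $V_1,\dots,V_d$ of closed balls, which is
empty at the start. Choose $\bx_1\in X$, put $K_1=X$, and for
$n=1,2,\dots$ compute
\begin{equation}\label{scheme}
\begin{cases}
K_{n+1}=K_n\cap H_n(\bx_n),\\
L_{n+1}=\{\bx\in K_{n+1}:D_f(x,x_0)\le m_{n+1}\eps\},\\
\qquad\text{with $m_{n+1}\ge0$ the least integer making this set nonempty},\\
k=\max\{l:0\le l\le d,\ L_{n+1}\cap V_1\cap\dots\cap V_l\ne\emptyset\},\\
\bx_{n+1}\in\argmin\{\Psi(\bx):\bx\in L_{n+1}\cap V_1\cap\dots\cap V_k\},\\
\text{new list: }V_1,\dots,V_k,\
V_{k+1}=\{\bx:\|\bx-\bx_{n+1}\|\le2^{-k}\}.
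\end{cases}
\end{equation}

\begin{thm}\label{alg}
Suppose that $\nabla f$ is weakly sequentially continuous and that
\[
\Omega=\bigcap_{r=1}^\infty F(T_r)\cap\bigcap_{i=1}^NZ(B_i,G_i)\ne\emptyset .
\]
Then \eqref{scheme} is well defined. For every choice of minimizers, the
first components $x_n$ of $\bx_n$ converge strongly to a point
$\bar x\in\Omega$ with
$D_f(\bar x,x_0)\le\inf_\Omega D_f(\cdot,x_0)+\eps$.
\end{thm}
\begin{proof}
\emph{Step 1: the iteration is well defined.}
By Lemma \ref{cuts}(i), every $K_n$ contains $(x,B_1^fx,\dots,B_N^fx)$ for
all $x\in\Omega$. Hence $m_n$ exists and
\begin{equation}\label{level}
m_n\eps\le\inf_\Omega D_f(\cdot,x_0)+\eps .
\end{equation}
By Lemma \ref{cuts}(iii) and (iv), $L_n$ is bounded and weakly sequentially
closed for $n\ge2$. So it is weakly sequentially compact, and the minimum in
\eqref{scheme} is attained. The integers $m_n$ are nondecreasing and
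bounded. Thus they are eventually constant, and from then on the sets $L_n$
decrease.

\emph{Step 2: for every $k\ge0$, the first $k$ balls of the list are
eventually present and never changed.}
This is trivial for $k=0$. Assume it for $k$, and consider only times after
which $m_n$ and $V_1,\dots,V_k$ are constant. After each such iteration the
list has at least $k+1$ entries.

Suppose that a new ball is written in position $k+1$ infinitely often, with
successive centres $\bx_{n_1},\bx_{n_2},\dots$. Then $\bx_{n_j}$ minimizes
$\Psi$ on
\[
M_j=L_{n_j}\cap V_1\cap\dots\cap V_k,
\]
and these sets decrease. The ball centred at $\bx_{n_j}$ is replaced because
it misses $M_{j+1}$. Consequently
\begin{equation}\label{sep}
\|\bx_{n_l}-\bx_{n_j}\|>2^{-k}\qquad(l>j).
\end{equation}
A subsequence of the centres converges weakly to some
$\mathbf z\in\bigcap_jM_j$, and $\Psi(\bx_{n_j})\le\Psi(\mathbf z)$ for all
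$j$. Each summand of $\Psi$ is weakly lower semicontinuous, so along this
subsequence each summand converges to its value at $\mathbf z$. By (F2) the
subsequence converges in norm. This contradicts \eqref{sep}.

\emph{Step 3: the iterates converge.}
By Step 2, for each $k$ all late iterates lie in one ball of radius
$2^{-k}$. Thus $\bx_n\to\bar\bx$ for some $\bar\bx\in\bigcap_nK_n$. The
bound on $D_f(\bar x,x_0)$ follows from \eqref{level}.

\emph{Step 4: $\bar x\in\Omega$.}
We have $\bar\bx\in H_n(\bx_n)$ for every $n$. By Lemma \ref{cont} we may
pass to the limit in $\varphi^i_{x_n,x_n^i}(\bar x,\bar x^i)\le0$. Lemma
\ref{cuts}(ii) then gives $\bar x\in Z(B_i,G_i)$. For fixed $r$ and
$n\ge r$,
\[
D_f(\bar x,T_rx_n)\le D_f(\bar x,x_n)\to0 .
\]
So $T_rx_n\to\bar x$ by (F2), and therefore $\bar x\in F(T_r)$.
\end{proof}

The hypothesis on $\nabla f$ is necessary, whatever algorithm is used.

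\begin{thm}\label{weak}
The following are equivalent.
\begin{itemize}
\item[(i)] $\nabla f$ is weakly sequentially continuous.
\item[(ii)] $Z(B,G)$ is weakly sequentially closed for all BISM $B$ and all
$G$.
\item[(iii)] For all $G$, $x_0$ and $\eps>0$, some method solves
$P_\eps(G,x_0)$ strongly.
\item[(iv)] There is $\eps>0$ such that, for all $G$ and $x_0$, some method
solves $P_\eps(G,x_0)$ weakly.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: \textup{(i)} implies the other statements.}
Theorem \ref{alg} with $C=E$, $T_r=I$ and $N=1$ gives (iii), and hence (iv).
For (ii), let $z_n\in Z(B,G)$ and $z_n\wk z$. By Lemma \ref{cont} we may
assume that $B^fz_n\wk z'$. Parts (i) and (iv) of Lemma \ref{cuts} give
$\varphi_{z,z'}(z,z')\le0$, so $z\in Z(B,G)$ by part (ii).

From now on suppose that (i) fails. By Lemma \ref{trans}(i) there are
$\tau=\tau_\xi$ and a sequence $y_j\wk y$ with
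\[
\tau^{-1}y_j\wk z\ne\tau^{-1}y .
\]
In particular $E$ is infinite-dimensional. We take $G\equiv-\xi$ and
$\theta\equiv1$.

\emph{Step 2: \textup{(ii)} fails.}
Let $D$ be a closed half-space which has $y$ in its interior and omits
$\tau z$. The zero set $\tau^{-1}(D)$ contains $\tau^{-1}y_j$ for large $j$,
but it does not contain $z$.

\emph{Step 3: choice of $x_0$.}
Let $\eps>0$. Choose $\eta\in E^*$ with $\la z-\tau^{-1}y,\eta\ra>0$, and
put $x_0=\nabla f^*(M\eta)$. Then $D_f(\cdot,x_0)$ differs from $f-M\eta$ by
a constant. For large $M$ there is therefore a number $c$ with
\[
\limsup_jD_f(\tau^{-1}y_j,x_0)+\eps<c<D_f(\tau^{-1}y,x_0).
\]
Strictly separate $\tau^{-1}y$ from the closed convex set
$\{D_f(\cdot,x_0)\le c\}$. Then drop finitely many $y_j$ and use uniform
continuity on bounded sets. We obtain $\ell\in E^*$, $\alpha\in\R$ and
$\delta>0$ such that $\ell<\alpha$ on $\{D_f(\cdot,x_0)\le c\}$ and
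\begin{equation}\label{two}
\ell(\tau^{-1}(y+v))>\alpha,\qquad D_f(\tau^{-1}(y_j+v),x_0)+\eps\le c
\end{equation}
for all $j$ and all $\|v\|\le\delta$.

\emph{Step 4: a family of sets.}
Put $u_j=y_j-y$ and $u_\infty=0$. Fix $v$ of norm $\delta$ which is not a
multiple of any $u_j$. For a nondegenerate closed interval
$I\subseteq[0,1]$, $J\in\N\cup\{\infty\}$ and $m\in\N$, put
\[
D(I,J,m)=y+Iv+\cco\big(\{0,u_J\}\cup\{u_j:j\ge m\}\big).
\]
These sets are convex and weakly compact. Since $u_j\wk0$, their
intersection over $m$ is $y+Iv+[0,u_J]$. A given point lies in
$y+tv+[0,u_J]$ for at most one $t$. It can therefore be removed from
$D(I,J,m)$ by shrinking $I$ and increasing $m$.

\emph{Step 5: \textup{(iv)} fails.}
Given a method, apply Lemma \ref{resist}, starting from
$D([0,1],\infty,1)$. At step $n$, shrink $I$ to at most half its length and
increase $m$ by at least one, so that $D_n=D(I,J,m)$ omits $\tau q_n$. The
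parameter $J$ changes between phases of two types.
\begin{itemize}
\item While $J=\infty$, wait for an output with $\ell(x_n)>\alpha$. Then set
$J$ equal to the current $m$.
\item While $J<\infty$, wait for an output with $\ell(x_n)<\alpha$. Then set
$J=\infty$.
\end{itemize}
Neither change enlarges the set. The intervals shrink to a point $t$, and
$D=\bigcap_nD_n$ contains $y+tv$. Let $B=B_\gamma$, so that
$Z(B,G)=\tau^{-1}(D)$.

If a phase with $J<\infty$ lasts forever, then $y_J+tv\in D$. By
\eqref{two}, every $\eps$-nearest zero satisfies $\ell<\alpha$, whereas
$\ell(x_n)\ge\alpha$ for all large $n$.

Otherwise $J=\infty$ at infinitely many steps, so $D=\{y+tv\}$. The only
zero satisfies $\ell>\alpha$ by \eqref{two}, whereas $\ell(x_n)\le\alpha$
infinitely often. In both cases the method fails for $B$.
\end{proof}

The tolerance $\eps$ can be removed only in the Hilbert case.

\begin{thm}\label{quad}
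Let $\dim E\ge2$. The following are equivalent.
\begin{itemize}
\item[(i)] $f$ is quadratic.
\item[(ii)] Every BISM mapping $B:E\to E^*$ is monotone.
\item[(iii)] $Z(B,G)$ is convex for all BISM $B$ and all $G$.
\item[(iv)] Whenever $B$ is BISM and $Z(B,G)\ne\emptyset$, the mapping
$\Res^f_{\lambda G}\circ B^f_\lambda$ is Bregman quasi-nonexpansive for at
least one $\lambda>0$.
\item[(v)] For all $G$ and $x_0$, some method solves $P_0(G,x_0)$ strongly.
\item[(vi)] For all $G$ and $x_0$, some method solves $P_0(G,x_0)$ weakly.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: the direct implications.}
Under (i), $D_f(x,y)=\frac12|x-y|^2$ for an equivalent Hilbert norm
$|\cdot|$. By \eqref{fne}, $B^f$ and $\Res^f_G$ are firmly nonexpansive in
this norm. So $I-B^f$ is monotone, which gives (ii). Also
$\Res^f_G\circ B^f$ is nonexpansive, which gives (iv) and, by Theorem
\ref{ttk}, (v).

Clearly (v) implies (vi). Statement (iv) implies (iii), because Bregman
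quasi-nonexpansive mappings have convex fixed point sets. Statement (ii)
implies (iii), because $B$ is continuous and $B+G$ is then maximal monotone.

From now on suppose that (i) fails. By Lemma \ref{trans}(ii) there are
$\tau=\tau_\xi$, points $a\ne b$ and a point $c\in[a,b]$ with
\begin{equation}\label{bent}
\tau^{-1}c\notin[\tau^{-1}a,\tau^{-1}b].
\end{equation}
Again take $G\equiv-\xi$ and $\theta\equiv1$.

\emph{Step 2: \textup{(iii)} fails.}
The arc $\tau^{-1}([a,b])$ is a zero set by Lemma \ref{real}. If it were
convex, it would contain the segment joining its endpoints. It would then
equal that segment, contrary to \eqref{bent}.

\emph{Step 3: choice of $x_0$.}
Choose $\eta\in E^*$ which is smaller at $\tau^{-1}c$ than at $\tau^{-1}a$
and $\tau^{-1}b$. Put $x_0=\nabla f^*(M\eta)$. For large $M$, the continuous
function $\Phi=D_f(\tau^{-1}(\cdot),x_0)$ satisfies
$\Phi(c)>\max\{\Phi(a),\Phi(b)\}$.

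Let $y(s,t)=a+s(b-a)+tv$, where $v$ is small and linearly independent of
$b-a$. There are $0<s_1<s_2<1$ and $\kappa\in\R$ such that
\[
\max\{\Phi(y(0,t)),\Phi(y(1,t))\}<\kappa<\Phi(y(s,t))
\qquad(s_1\le s\le s_2,\ 0\le t\le1).
\]
The images under $\tau^{-1}\circ y$ of $[0,s_1]\times[0,1]$ and
$[s_2,1]\times[0,1]$ are disjoint compact sets. Enclose them in disjoint
weakly open sets $U_-$ and $U_+$.

\emph{Step 4: \textup{(vi)} fails.}
Given a method, apply Lemma \ref{resist} with sets
$D_n=y([\alpha,\beta]\times I)$. Start from $\alpha=0$, $\beta=1$ and
$I=[0,1]$. At each step shrink $I$ to a nondegenerate closed interval of at
most half its length, so that $\tau q_n\notin D_n$. Put
\[
\mu_-(t)=\min_{\alpha\le s\le s_1}\Phi(y(s,t)),\qquad
\mu_+(t)=\min_{s_2\le s\le\beta}\Phi(y(s,t)).
\]
We keep $\mu_-,\mu_+<\kappa$ on $I$, and alternate left and right phases.

To begin a left phase, fix $t_0\in I$. The number $\mu_+(t_0)$ depends
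continuously on $\beta$ and exceeds $\kappa$ when $\beta=s_2$. So, by
decreasing $\beta$ if necessary, we can arrange
$\mu_-(t_0)<\mu_+(t_0)<\kappa$. Shrink $I$ so that these inequalities hold
on all of $I$. The phase ends when an output lies in $U_-$. Right phases are
symmetric: they increase $\alpha$ and end when an output lies in $U_+$.

The final set $D$ is a segment $y([\alpha,\beta]\times\{t\})$, and the zero
set is $\tau^{-1}(D)$. If a left phase lasts forever, all nearest zeros lie
in $U_-$, but no late output does. The same argument applies to a right
phase. If all phases end, then $\min_D\Phi\le\kappa$, so every nearest zero
lies in $U_-\cup U_+$. The outputs visit both sets infinitely often, and so
they cannot converge weakly to such a point.
\end{proof}

In Lebesgue spaces, giving up nearness altogether does not help.

\begin{thm}\label{Lp}
Let $E=L^p(\mu)$ be infinite-dimensional, with $\mu$ $\sigma$-finite, and
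let $f=\frac1q\|\cdot\|^q$, where $1<p,q<\infty$.
\begin{itemize}
\item[(i)] If $q=p$, and either $p=2$ or $\mu$ is purely atomic, then
$\nabla f$ is weakly sequentially continuous and Theorem \ref{alg} applies.
\item[(ii)] In all other cases there are $\xi\in E^*$ and a closed
hyperplane $H$ such that $G=N_H-\xi$ has the following property. For every
method there is a BISM mapping $B:E\to E^*$ such that $B+G$ has exactly one
zero and the outputs do not converge weakly to it.
\end{itemize}
\end{thm}
\begin{proof}
We have $\nabla f(x)=\|x\|^{q-p}|x|^{p-1}\sgn x$. In (i) this mapping is
either linear or acts coordinatewise, and the claim follows. We prove (ii).

\emph{Step 1: the configuration.}
We shall find pairwise disjoint sets $A_0,A_1,\dots$ and nonzero functions
$e_{k,j}$ ($j\in\N$) supported in $A_k$. For each $k$ they will be distinct,
of equal norm, and weakly null as $j\to\infty$. Also
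$\rho^p=\sum_k\|e_{k,1}\|^p$ will be finite.

Put $e_{k,\infty}=0$, and let $\Sigma$ be the compact space of sequences
$b=(b_k)_{k\ge0}$ in $\N\cup\{\infty\}$. The map
\[
b\longmapsto w_b=\sum_{k\ge0}e_{k,b_k}
\]
is injective and continuous into the weak topology. We have
$\|w_b\|\le\rho$, with equality exactly when $b$ is \emph{finite}, meaning
that all $b_k\in\N$. Let $K=\cco\{w_b:b\in\Sigma\}$.

We shall also find $\tau=\tau_\xi$, vectors $a,a'$, a number $c>0$, a vector
$u\ne0$ vanishing on all $A_k$, and a closed hyperplane $H$ with $H+u=H$,
such that for $w\in K$ and $t\ge0$
\begin{equation}\label{gadget}
\begin{gathered}
\tau^{-1}(a+w+tu)\in H\iff t=0\text{ and }\|w\|=\rho,\\
\text{and in that case }\ \tau^{-1}(a+w)=a'+cw .
\end{gathered}
\end{equation}

\emph{Step 2: the case $q\ne p$.}
Choose $e$, $e'$ and all $e_{k,j}$ to be positive multiples of indicators of
pairwise disjoint sets, with $\|e\|=\|e'\|=1$ and
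$\|e_{k,j}\|^p=2^{-k-1}$. Then $\rho=1$. Let $e^*$ and $e'^*$ be the norming
functionals of $e$ and $e'$. Put
\[
s=\sgn(q-p),\qquad a=e+se',\qquad u=-e',\qquad H=\{x:\la x,e^*\ra=1\}.
\]
For $y=a+w+tu$ let $\beta=\la e',\nabla f(y)\ra$. By the strict convexity of
$f$, $\beta$ is strictly decreasing in $t$. At $t=0$ it equals
$s(2+\|w\|^p)^{(q-p)/p}$, which is strictly increasing in $\|w\|$. Hence
$\beta\le\beta_0:=s\,3^{(q-p)/p}$, with equality exactly when $t=0$ and
$\|w\|=1$.

Take $\xi=-2\beta_0e'^*$ and $x=\tau^{-1}y$. Then $\nabla f(x)$ is obtained
from $\nabla f(y)$ by changing the coefficient of $e'^*$ from $\beta$ to
$\beta-2\beta_0$. Comparing the coefficients of $e^*$ shows that
$\la x,e^*\ra>0$ and
\[
\|x\|^{q-p}\la x,e^*\ra^{p-1}=\|y\|^{q-p}.
\]
Since $q\ne p$, it follows that
\[
x\in H\iff\|x\|=\|y\|\iff\|\nabla f(x)\|=\|\nabla f(y)\|
\iff|\beta-2\beta_0|=|\beta|\iff\beta=\beta_0 .
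\]
When this holds, $x=e-se'+w$. This proves \eqref{gadget}.

\emph{Step 3: the case $q=p\ne2$, with $\mu$ not purely atomic.}
In the nonatomic part choose disjoint sets $A,A',A''$ of the same finite
positive measure. Partition $A$ into sets $A_k$ of positive measure. Let
$(e_{k,j})_j$ be a Rademacher sequence on $A_k$, that is, a sequence of
orthogonal $\pm1$-valued functions of mean zero. Every $w\in K$ is supported
in $A$ and satisfies $|w|\le1$ and $\int w\,d\mu=0$. Moreover $\|w\|=\rho$
exactly when $|w|=1$ almost everywhere on $A$.

For $s>0$ put
\begin{equation}\label{psi}
\psi(s)=(s^{p-1}+1)^{1/(p-1)},\qquad\chi(s)=\sgn(p-2)\,(\psi(s)-s).
\end{equation}
We have $\psi'(s)=(s/\psi(s))^{p-2}$, and $s/\psi(s)$ is strictly increasing
and less than $1$. So $\chi$ is strictly convex and strictly decreasing.
Take
\[
a=2\cdot1_{A\cup A'\cup A''},\quad u=1_{A'\cup A''},\quad
\xi=1_{A\cup A'},\quad\eta=1_{A\cup A'}-1_{A''} .
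\]
Then $\la u,\eta\ra=0$. The function $x=\tau^{-1}(a+w+tu)$ equals
$\psi(2+w)$ on $A$, $\psi(2+t)$ on $A'$, and $2+t$ on $A''$. Therefore
\begin{align*}
\sgn(p-2)\big(\la x,\eta\ra-2\mu(A)\big)
&=\int_A\chi(2+w)\,d\mu+\mu(A)\chi(2+t)\\
&\le\mu(A)\Big(\frac{\chi(1)+\chi(3)}2+\chi(2)\Big).
\end{align*}
Equality holds exactly when $t=0$ and $|w|=1$ almost everywhere on $A$. Let
$H$ be the level set of $\eta$ that corresponds to equality. Then
\eqref{gadget} holds with $c=(\psi(3)-\psi(1))/2$.

\emph{Step 4: the zero sets.}
Choose a continuous affine $\theta$ with $\theta(a+w+tu)=1+t$ for $w\in K$.
We apply Lemma \ref{resist} with
\[
D_n=a+\cco\{w_b:b\in S_n\}+[0,\infty)u,
\]
where the $S_n$ are decreasing nonempty closed subsets of $\Sigma$. By
compactness $D=\bigcap_nD_n\ne\emptyset$. Since $D_n+u\subseteq D_n$, the
resulting $\gamma$ satisfies $\gamma(y+u)\le\gamma(y)$.

If $x\in Z(B_\gamma,G)$, then $x\in H$ and $\xi-B_\gamma x\in N_H(x)$. Thus
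$\la u,B_\gamma x-\xi\ra=0$, and Lemma \ref{real} gives $\tau x\in D$.
Conversely, every $x\in H$ with $\tau x\in D$ is a zero.

A point of norm $\rho$ in $\cco\{w_b:b\in S_n\}$ is an extreme point of that
set, because $L^p$ is strictly convex. By Milman's converse to the
Krein--Milman theorem, it equals $w_b$ for some $b\in S_n$. Together with
\eqref{gadget} this gives
\begin{equation}\label{zeros}
Z(B_\gamma,G)=\Big\{a'+cw_b:\ b\in\bigcap_nS_n,\ b\text{ finite}\Big\}.
\end{equation}
Choose $\ell\in E^*$ supported in $A_0$, and $\alpha\in\R$, such that
$\ell(a'+cw_b)>\alpha$ when $b_0=1$ and $\ell(a'+cw_b)<\alpha$ when $b_0=2$.

\emph{Step 5: the choice of $S_n$.}
At step $n$ choose $t_n\in\{1,2\}$ so that the restriction of $\tau q_n-a$
to $A_{2n}$ differs from $e_{2n,t_n}$. Divide the steps into phases. Phase
$r$ begins at step $N_r$, where $N_1=1$, and its last step is the first
$n\ge N_r$ with $\ell(x_n)>\alpha$.

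If step $n$ belongs to phase $r$, let $S_n$ consist of all $b$ which satisfy
$b_{2l}=t_l$ for $1\le l\le n$ and one of the following conditions:
\begin{itemize}
\item[(a)] $b_0=1$; $b_1=N_r$ or $n\le b_1\le\infty$; and $b_{2l+1}=1$ for
all $l\ge1$.
\item[(b)] $b_0=2$; $b_1=1$; $b_{2l+1}=N_{l+1}$ for $1\le l<r$; and
$n\le b_{2r+1}\le\infty$.
\end{itemize}
These sets are closed and nonempty. They decrease within a phase. They also
decrease when phase $r$ ends at step $n$, because then $N_{r+1}=n+1$. The
choice of $t_n$ ensures that $\tau q_n\notin D_n$.

Suppose that phase $r$ never ends. In $\bigcap_nS_n$, the points of type (b)
have $b_{2r+1}=\infty$. Exactly one point of type (a) is finite, namely the
one with $b_1=N_r$. By \eqref{zeros} the zero is unique and satisfies
$\ell>\alpha$. But $\ell(x_n)\le\alpha$ for all $n\ge N_r$.

Suppose instead that every phase ends. In $\bigcap_nS_n$, the points of type
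(a) have $b_1=\infty$. There is exactly one point of type (b), and it is
finite. The zero is again unique, and now it satisfies $\ell<\alpha$. But
$\ell(x_n)>\alpha$ at the end of every phase.

In both cases the outputs do not converge weakly to the zero.
\end{proof}

\section{\textbf{Applications}}

We return to \eqref{omega}. As in \cite{OSOA}, let $h:C\times C\to\R$ be
jointly weakly sequentially continuous, and convex and subdifferentiable in
its second variable, with $h(x,x)=0$. Assume that $h(x,y)\ge0$ implies
$h(y,x)\le0$, and that for some $c_1,c_2>0$
\[
h(x,y)+h(y,z)\ge h(x,z)-c_1D_f(y,x)-c_2D_f(z,y)\qquad(x,y,z\in C).
\]
Put $EP(h)=\{x\in C:h(x,y)\ge0\text{ for all }y\in C\}$. For
$0<\alpha<\min\{1/c_1,1/c_2\}$ define the extragradient mapping $U_h$ by
\[
t=\argmin_{y\in C}\{\alpha h(x,y)+D_f(y,x)\},\qquad
U_hx=\argmin_{y\in C}\{\alpha h(t,y)+D_f(y,x)\}.
\]
It is known (\cite{ERR}; see \cite[Lemma 2.16]{OSOA}) that for $z\in EP(h)$
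\begin{equation}\label{eg}
D_f(z,U_hx)\le D_f(z,x)-(1-\alpha c_1)D_f(t,x)-(1-\alpha c_2)D_f(U_hx,t).
\end{equation}

\begin{thm}\label{full}
Let $\nabla f$ be weakly sequentially continuous. Let $h_1,\dots,h_M$ be
bifunctions as above, let $S:C\to C$ be demiclosed and Bregman
quasi-nonexpansive, let the $T_r:C\to C$ be Bregman weak relatively
nonexpansive, and let $B_1,B_2:C\to E^*$ be BISM. Suppose that the set
$\Omega$ in \eqref{omega} is nonempty. Apply \eqref{scheme} with $G_1=G_2=G$
to the family $U_{h_1},\dots,U_{h_M},S,T_1,T_2,\dots$. Then $x_n$ converges
strongly to a point $\bar x\in\Omega$ with
$D_f(\bar x,x_0)\le\inf_\Omega D_f(\cdot,x_0)+\eps$.
\end{thm}
\begin{proof}
Demiclosedness means that $v_n\wk v$ and $v_n-Sv_n\to0$ imply $Sv=v$. So $S$
is Bregman weak relatively nonexpansive. By Theorem \ref{alg}, it remains to
show the same for $U_h$, with $F(U_h)=EP(h)$.

Taking $x=z$ in \eqref{eg} gives $EP(h)\subseteq F(U_h)$. Now let $v_n\to v$
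and $U_hv_n\to v$, and let $t_n$ correspond to $v_n$. By \eqref{eg},
$D_f(t_n,v_n)\to0$, so $t_n\to v$. The optimality condition for $t_n$ gives
\[
\alpha\big(h(v_n,y)-h(v_n,t_n)\big)\ge
\la t_n-y,\nabla f(t_n)-\nabla f(v_n)\ra\qquad(y\in C).
\]
In the limit, $v\in EP(h)$. Constant sequences show that
$F(U_h)\subseteq EP(h)$, and \eqref{eg} now gives both claims.
\end{proof}

The choice $f=\frac12\|\cdot\|^2$, for which $\nabla f$ is the normalized
duality mapping, is the one made in \cite[Section 4]{OSOA}. Theorem \ref{Lp}
shows that with this $f$, on $\ell^p$ and on $L^p[0,1]$ for $p\ne2$, no
method converges weakly to a solution of every solvable problem
\eqref{omega}. The same holds on $\ell^2$ for $f=\frac1q\|\cdot\|^q$ with
$q\ne2$.

For general $f$ we do not characterize when \emph{some} zero can be found
with no requirement of nearness. We have settled that question only for the
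functions of Theorem \ref{Lp} and when $\nabla f$ is weakly sequentially
continuous.

\section{\textbf{Numerical Example}}

We close with an explicit instance, and a lower bound for its analogue in
higher dimensions. Let $E=\ell^p_{2m}$ with $p\ne2$, let
$f=\frac1p\|\cdot\|^p$, and put $\xi=(1,\dots,1)$ and $\tau=\tau_\xi$. For a
nonempty closed convex set $D$ put
\[
B_Dx=\nabla f(x)-\nabla f(\Proj^f_D\tau x).
\]
Then $B_Dx-\xi\in N_D(B_D^fx)$, so $B_D$ is BISM. Also $B_Dx=\xi$ exactly
when $\tau x\in D$.

\begin{ex}
Let $m=1$, $p=3$ and $G\equiv-\xi$, and let $D$ be the segment from $(1,3)$
to $(3,1)$. Then
\[
Z(B_D,G)=\Big\{\big(\sqrt{1+s^2},\sqrt{1+(4-s)^2}\big):1\le s\le3\Big\}.
\]
This arc joins $(\sqrt2,\sqrt{10})$ to $(\sqrt{10},\sqrt2)$. It meets the
diagonal only at height $\sqrt5\approx2.236$, while the midpoint of its
endpoints has height $(\sqrt2+\sqrt{10})/2\approx2.288$. So the zero set is
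not convex.
\end{ex}

\begin{pr}\label{cost}
There is $\kappa_p>0$ with the following property. For each $m$ there are a
hyperplane $H$ and $2^m$ BISM mappings $B$ on $\ell^p_{2m}$, for each of
which $Bx=\xi$ has exactly one solution in $H$. If the $n$-th output of a
method satisfies $x_n\in H$ and $\|Bx_n-\xi\|<\kappa_p/m$ for all these $B$,
then $n\ge2^m/m$.
\end{pr}
\begin{proof}
For $v\in[-1,1]^m$ put
$y(v)=(2+v_1,\dots,2+v_m,2-v_1,\dots,2-v_m)$. Let $D_*$ consist of the
points $y(v)$ with $b\cdot v\le m-1$ for all $b\in\{-1,1\}^m$. Let $D_b$ be
obtained from $D_*$ by dropping the constraint indexed by $b$. With $\psi$
and $\chi$ from \eqref{psi}, put
\[
H=\Big\{x:\sum_ix_i=m(\psi(1)+\psi(3))\Big\},\qquad
\kappa=\chi(1)+\chi(3)-2\chi(2)>0 .
\]
The function $s\mapsto\chi(2+s)+\chi(2-s)$ is even and convex. Hence
$\bar x=\tau^{-1}y(v)$ satisfies
\begin{equation}\label{gap}
\Big|\sum_i\bar x_i-m(\psi(1)+\psi(3))\Big|\ge\kappa\sum_{i=1}^m(1-|v_i|),
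\end{equation}
and $\bar x\in H$ when $v\in\{-1,1\}^m$. So $\tau^{-1}y(b)$ is the only
solution of $B_{D_b}x=\xi$ in $H$.

Let $x\in H$ and $\bar x=\tau^{-1}\Proj^f_{D_*}\tau x$. Then
$B_{D_*}x-\xi=\nabla f(x)-\nabla f(\bar x)$. On $D_*$ we have
$\sum_i|v_i|\le m-1$, so \eqref{gap} gives $|x_i-\bar x_i|\ge\kappa/(2m)$
for some $i$. Since $\bar x_i\in[\psi(1),\psi(3)]$, it follows that
$\|B_{D_*}x-\xi\|\ge\kappa_p/m$, with $\kappa_p>0$ depending only on $p$.

Projection onto $D_*$ minimizes a differentiable convex function of
$v\in\R^m$ over a polytope. By the Kuhn--Tucker conditions and
Carath\'eodory's theorem, at most $m$ constraints suffice to certify
optimality. So, at any given point, $B_{D_b}$ agrees with $B_{D_*}$ for all
but at most $m$ values of $b$.

Run the method on $B_{D_*}$. If $mn<2^m$, then some $B_{D_b}$ agrees with
$B_{D_*}$ at $q_1,\dots,q_{n-1}$ and at $x_n$. For this mapping the method
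has the same $n$-th output, and either $x_n\notin H$ or
$\|B_{D_b}x_n-\xi\|\ge\kappa_p/m$.
\end{proof}

\section{\textbf{Data Availability}}
The results are theoretical and involve no data.

\begin{thebibliography}{99}

\bibitem{AIM} H. A. Abass, C. Izuchukwu, O. T. Mewomo, Approximating
solutions of monotone variational inclusion, equilibrium and fixed point
problems of certain nonlinear mappings in Banach spaces, Kragujevac J. Math.
47 (2023), 777--799.

\bibitem{BBC} H. H. Bauschke, J. M. Borwein, P. L. Combettes, Bregman
monotone optimization algorithms, SIAM J. Control Optim. 42 (2003),
596--636.

\bibitem{BL} H. Brezis, E. Lieb, A relation between pointwise convergence of
functions and convergence of functionals, Proc. Amer. Math. Soc. 88 (1983),
486--490.

\bibitem{Br} F. E. Browder, Convergence theorems for sequences of nonlinear
operators in Banach spaces, Math. Z. 100 (1967), 201--225.

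\bibitem{BC} M. N. B\`ui, P. L. Combettes, Bregman forward-backward operator
splitting, Set-Valued Var. Anal. 29 (2021), 583--603.

\bibitem{BI} D. Butnariu, A. N. Iusem, Totally Convex Functions for Fixed
Points Computation and Infinite Dimensional Optimization, Kluwer, 2000.

\bibitem{BK} D. Butnariu, G. Kassay, A proximal-projection method for
finding zeros of set-valued operators, SIAM J. Control Optim. 47 (2008),
2096--2136.

\bibitem{CN} P. L. Combettes, Q. V. Nguyen, Solving composite monotone
inclusions in reflexive Banach spaces by constructing best Bregman
approximations from their Kuhn--Tucker set, J. Convex Anal. 23 (2016),
481--510.

\bibitem{ES} J. Eckstein, B. F. Svaiter, A family of projective splitting
methods for the sum of two maximal monotone operators, Math. Program. 111
(2008), 173--199.

\bibitem{ERR} G. Z. Eskandani, M. Raeisi, Th. M. Rassias, A hybrid
extragradient method for solving pseudomonotone equilibrium problems using
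Bregman distance, J. Fixed Point Theory Appl. 20 (2018), 132.

\bibitem{KRS} G. Kassay, S. Reich, S. Sabach, Iterative methods for solving
systems of variational inequalities in reflexive Banach spaces, SIAM J.
Optim. 21 (2011), 1319--1344.

\bibitem{NY} A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method
Efficiency in Optimization, Wiley, 1983.

\bibitem{OI} F. U. Ogbuisi, C. Izuchukwu, Approximating a zero of sum of two
monotone operators which solves a fixed point problem in reflexive Banach
spaces, Numer. Funct. Anal. Optim. 41 (2020), 322--343.

\bibitem{OSOA1} B. Orouji, E. Soori, D. O'Regan, R. P. Agarwal, A strong
convergence theorem for a finite family of Bregman demimetric mappings in a
Banach space under a new shrinking projection method, arXiv:2107.13254.

\bibitem{OSOA} B. Orouji, E. Soori, D. O'Regan, R. P. Agarwal, A new
shrinking projection algorithm for an infinite family of Bregman weak
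relatively nonexpansive mappings in a Banach space, arXiv:2212.06409.

\bibitem{RS} S. Reich, S. Sabach, Two strong convergence theorems for
Bregman strongly nonexpansive operators in reflexive Banach spaces,
Nonlinear Anal. 73 (2010), 122--135.

\bibitem{TTK} W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence
theorems by hybrid methods for families of nonexpansive mappings in Hilbert
spaces, J. Math. Anal. Appl. 341 (2008), 276--286.

\bibitem{TPCS} Y. Tang, R. Promkam, P. Cholamjiak, P. Sunthrayuth,
Convergence results of iterative algorithms for the sum of two monotone
operators in reflexive Banach spaces, Appl. Math. 67 (2022), 129--152.

\bibitem{Za} C. Z\u alinescu, Convex Analysis in General Vector Spaces,
World Scientific, 2002.

\end{thebibliography}
\end{document}
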